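\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\lam}{\lambda}
\newcommand{\Dt}{\Delta}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wtd}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{On the Optimization Error of CART under\\ Sufficient Impurity Decrease Condition}
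\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CART builds a regression tree greedily. We ask how much accuracy this costs relative to an optimal tree under the sufficient impurity decrease (SID) condition, for which Mazumder and Wang proved a rate whose exponent vanishes with the SID coefficient $\lam$. First, we prove an oracle inequality for pruned CART. For a class of designs that includes independent and Markov features, its prediction error is within logarithmic factors of the best bias--variance trade-off among all grids and multiscale dyadic partitions on a bounded number of features. Thus $\lam$ leaves the exponent, and CART attains the ideal risk of anisotropic Haar bases and the minimax exponent of anisotropic Besov classes. Second, the inequality cannot be extended to all trees: there are SID signals on which the optimal tree is nearly parametric while every pruning of CART has error at least $n^{-400\lam}$. Third, we show that SID is an exact sparsity condition. With independent features, every SID function is determined at almost every point by at most $1/\lam$ coordinates, and this number is sharp. For the uniform design, this gives a polynomial-time estimator that matches optimal trees of polylogarithmic depth in any dimension.
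\end{abstract}

\section{Introduction}

Regression trees are usually fitted by CART \cite{breiman}, which chooses one split at a time and then prunes the result. We study this algorithm in the model
\begin{equation}\label{model}
y_i=f^*(x_i)+\ep_i,\qquad i\in[n],
\end{equation}
where the $x_i$ are drawn from a distribution $\mu$ on $[0,1]^p$. An estimator $\wh f$ is judged by its prediction error $\|\wh f-f^*\|_{L^2(\mu)}^2$. If the least-squares tree of every size could be computed, the error would be at most a logarithmic multiple of
\begin{equation}\label{benchmark}
\inf_{\text{trees } g}\Big\{\|f^*-g\|_{L^2(\mu)}^2+\frac{\#\{\text{leaves of }g\}}{n}\Big\},
\end{equation}
see \cite{xgt}. Whatever CART loses beyond \eqref{benchmark} is optimization error. Mazumder and Wang \cite{mw} single out this error as the main obstacle to a theory of CART.

Some assumption is needed, since a pure interaction is invisible to any single split. The standard one is the \emph{sufficient impurity decrease} (SID) condition of Chi et al.\ \cite{chi}: on every rectangle, some split removes a fraction $\lam$ of the variance of $f^*$. Under SID, CART at a suitable depth has error \cite[Theorem 2.3]{mw}
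\begin{equation}\label{mwrate}
\wtd O\big(n^{-\phi(\lam)}\big),\qquad \phi(\lam)=\frac{-\log_2(1-\lam)}{1-\log_2(1-\lam)} .
\end{equation}
The exponent is of order $\lam$. It is the same for all signals with a given coefficient, however easy they are to approximate, so it does not compare CART with \eqref{benchmark}. Two questions remain.
\begin{itemize}
\item Under SID, which partitions can CART compete with, and does $\lam$ belong in the exponent?
\item What does SID force $f^*$ to look like, and can \eqref{benchmark} be reached efficiently for such functions?
\end{itemize}
Section~\ref{sec:oracle} treats the first question and Section~\ref{sec:structure} the second. Section~\ref{sec:sketch} outlines the main arguments, and the appendices contain complete proofs.

\subsection{Related literature}

For additive models, consistency of CART was proved in \cite{scornet} and a rate $O(1/\log n)$ in \cite{kt}. Polynomial rates under SID are due to \cite{chi,mw}. The oracle inequalities for pruning in \cite{gey,klusowski} compare CART with subtrees of the tree it has grown, and so leave open how good that tree is. Oracle inequalities against data-independent families of partitions, with consequences for Besov and bounded variation classes, are known for \emph{globally optimized} trees \cite{donoho,cg,xgt}.

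The closest work is that of Xu, Cai and Tan \cite{xct}. They show that CART with the minimum impurity decrease stopping rule attains pointwise minimax rates, up to logarithms, for locally H\"older functions under SID. Their exponents are already free of $\lam$, and we borrow their use of SID to bound the variance left in a stopped cell. In more than one dimension they need structural assumptions beyond SID. Our result concerns the $L^2$ error, assumes nothing about a bounded signal except SID, and holds signal by signal. In particular, it covers discontinuous functions and Besov classes with integrability index below $2$.

On the negative side, \cite{tay} proves a lower bound $n^{-2/(s+2)}$ for honest trees in additive models with $s$ components, and \cite{tkb} separates greedy from optimal trees using interactions that violate SID. Our separation uses instead the replication of subtrees \cite{ph}. The same mechanism underlies the size lower bounds of \cite{blt} for top-down heuristics on Boolean functions.

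Sufficient conditions for SID are given in \cite{chi,mw}. In their examples $1/\lam$ grows with the number of active features, and \cite[Section 3.1.2]{chi} points out a relation between SID and sparsity. We know of no earlier structure theorem for arbitrary SID functions.

\subsection{Contributions}

The first contribution is an oracle inequality that compares greedy CART with partitions it never examined (Theorem~\ref{thm:oracle}). The bound depends polynomially on $1/\lam$. It yields the ideal Haar risk and the minimax exponent on anisotropic Besov classes. For the additive models of \cite{mw} with a continuous design density, it gives the exponent $2/(p+2)$ whatever the value of $\lam$.

The second contribution is a limit to such inequalities (Theorem~\ref{thm:sep}). The order $\lam$ of the exponent in \eqref{mwrate} is attained on signals that an optimal tree learns at an almost parametric rate.

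The third contribution is a sharp structure theorem for SID functions (Theorem~\ref{thm:structure}). It implies that the gap in Theorem~\ref{thm:sep} can be closed in polynomial time (Theorem~\ref{thm:poly}).

\subsection{Basics of CART}\label{sec:basics}

A rectangle is a product $A=\prod_jA_j$ of intervals in $[0,1]$. The design will have a density, so endpoints are immaterial; in trees and grids we use intervals of the form $(a,b]$. The split $(j,b)$ divides $A$ into $A_L=A\cap\{u_j\le b\}$ and $A_R=A\setminus A_L$. Let $\mu_n$ be the empirical distribution of the $x_i$, and let $\bar y_A$ be the mean response in $A$ (zero if $A$ has no data). The empirical impurity decrease is
\[
\wh\Dt(A,j,b):=\mu_n(A_L)(\bar y_{A_L}-\bar y_A)^2+\mu_n(A_R)(\bar y_{A_R}-\bar y_A)^2 .
\]
It equals the drop in mean squared training error caused by the split.

Starting from the cube, CART splits every node that has depth less than $d$ and at least two observations. It uses a maximizer of $\wh\Dt$ with data on both sides, and ties may be broken in any way. A \emph{subtree} $T$ keeps the root, and keeps both children or neither at each node. It has $|T|$ leaves and defines the predictor $\wh f_T$ equal to $\bar y_A$ on each leaf $A$. Given $\ga>0$, there are two standard ways to select a subtree $\wh T$.
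\begin{itemize}
\item \emph{Early stopping:} $\wh T=T_\ga$, the subtree in which a node is split only if its best split has $\wh\Dt>\ga$.
\item \emph{Cost-complexity pruning:} $\wh T$ minimizes $\frac1n\sum_i(y_i-\wh f_T(x_i))^2+\ga|T|$ over subtrees.
\end{itemize}
Our upper bounds hold for both, and we write $\wh f=\wh f_{\wh T}$.

\subsection{Notations}

We write $X$ for a fresh draw from $\mu$, $\mu_A$ for $\mu(\cdot\mid A)$, and $u_S=(u_j)_{j\in S}$. The symbol $|\cdot|$ denotes Lebesgue measure or cardinality, and $\|\cdot\|_\tau$ is the Lebesgue $L^\tau$ norm. The notations $O$, $\Omega$ and $\lesssim$ hide factors that depend only on the fixed parameters of the statement, and $\wtd O$ also hides powers of $\log(np)$. Throughout, $n\ge3$.

\section{Oracle inequality for CART under SID property}\label{sec:oracle}

\begin{assumption}\label{ass:basic}
The pairs $(x_i,y_i)$ are i.i.d., $\Ex(\ep_i\mid x_i)=0$, and $|y_i|$ and $|f^*|$ are bounded by $U$. The distribution $\mu$ has a density $p_X$ with $0<\underline\theta\le p_X\le\bar\theta<\infty$.
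\end{assumption}

Define $V(A):=\mu(A)\Var(f^*(X)\mid X\in A)$, and
\[
\Dt(A,j,b):=V(A)-V(A_L)-V(A_R),\qquad \Dt^*(A):=\sup_{j,b}\Dt(A,j,b).
\]

\begin{assumption}[SID]\label{ass:sid}
There is $\lam\in(0,1]$ such that $\Dt^*(A)\ge\lam V(A)$ for every rectangle $A$.
\end{assumption}

We compare CART with partitions that use a nonempty set $S$ of $s$ features. The signal itself may depend on all $p$ features. Put
\[
\kappa_S:=\sup\{p_X(u)/p_X(v): u_j=v_j\text{ for all }j\notin S\}\le\bar\theta/\underline\theta .
\]
We need one condition on the design that is absent from \cite{mw}. It says that a feature carries little information about $X_S$ if it is remote from $S$ or has already been confined to a short interval.

\begin{assumption}[Local independence]\label{ass:design}
There are a set $S^+\supseteq S$ of size $s^+$ and an integer $r\ge0$ with the following property. Let $A$ be a rectangle of positive volume, and suppose $j\notin S^+$ or $|A_j|\le2^{-r}$. Then under $\mu_A$, the conditional density $q(t\mid w)$ of $X_j$ given $X_{S\setminus\{j\}}=w$ satisfies
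\[
q(t\mid w)\le(1+\sqrt\lam/8)\,q(t\mid w')\qquad\text{for all }t,w,w'.
\]
\end{assumption}

\begin{example}\label{ex:design}
Assumption~\ref{ass:design} holds in the following cases.

(i) The features are independent. Take $S^+=S$ and $r=0$.

(ii) For some $S^+\supseteq S$, the vector $X_{S^+}$ has a continuous density and is independent of the other features. In fixed dimension this covers every continuous $p_X$.

(iii) The features form a Markov chain with $p_X(u)\propto\prod_{j<p}e^{\varphi_j(u_j,u_{j+1})}$, where each $\varphi_j$ is $K$-Lipschitz in each argument. Then $r$, $s^+$ and $\kappa_S$ are bounded in terms of $K$, $s$ and $\lam$, although $\bar\theta/\underline\theta$ can be exponential in $p$.
\end{example}

\begin{definition}\label{def:partitions}
A \emph{grid on $S$} is a product of $p$ partitions of $[0,1]$ into intervals of arbitrary lengths, with the trivial partition for each $j\notin S$.

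A \emph{schedule} is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in $S$. Let $\cD_0$ consist of the cube, and obtain the grid $\cD_\ell$ by halving every cell of $\cD_{\ell-1}$ along feature $\sigma_\ell$. These cells form an infinite binary tree. A \emph{multiscale partition on $S$} is the set of leaves of a finite subtree, for some schedule.

We write $\cF_S(N)$ for the set of functions that are constant on the cells of some grid or multiscale partition on $S$ with at most $N$ cells.
\end{definition}

The schedule fixes the anisotropy at each scale, and the resolution may vary freely from place to place. Quadtrees are a special case. The noise level of the splitting criterion is
\begin{equation}\label{xi}
\xi^2:=C_0U^2\,\frac{\min\{d,p\}\log(np)+\log(1/\delta)}{n},
\end{equation}
where $\delta\in(0,1)$ and $C_0\ge1$ is the universal constant of Lemma~\ref{lem:conc}. We can now state the main result of this section.

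\begin{theorem}\label{thm:oracle}
Suppose Assumptions~\ref{ass:basic}, \ref{ass:sid} and \ref{ass:design} hold. Let $d>5\lam^{-1}\log n$ and $\ga\ge9\xi^2$. There is a universal constant $C$ such that with probability at least $1-\delta$,
\begin{equation}\label{oracle}
\|\wh f-f^*\|_{L^2(\mu)}^2\le\inf_{N\ge1}\ \inf_{g\in\cF_S(N)}\bigg\{\frac{75}{\lam}\|f^*-g\|_{L^2(\mu)}^2+\frac{\kappa_S^2}{\lam^3}\Big(\frac{C2^r\log n}{\lam}\Big)^{s^+}\ga N\bigg\}.
\end{equation}
The event does not depend on $S$. If SID is assumed only on rectangles with $V(A)>\rho\,\mu(A)$, for some $\rho\ge0$, then \eqref{oracle} holds with $3\rho$ added to its right side.
\end{theorem}

In the corollaries we take $d=\lceil\log^2n\rceil$, $\delta=1/n$ and $\ga=9\xi^2$. This tuning uses only $U$, $n$ and $p$. We assume Assumptions~\ref{ass:basic}--\ref{ass:design} and $\log n>5/\lam$, and treat $\lam,U,r,s^+,\kappa_S$ as fixed. Then \eqref{oracle} says that with probability at least $1-1/n$,
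\[
\|\wh f-f^*\|_{L^2(\mu)}^2=\wtd O\Big(\inf_N\inf_{g\in\cF_S(N)}\Big\{\|f^*-g\|_{L^2(\mu)}^2+\frac Nn\Big\}\Big).
\]
This is the benchmark \eqref{benchmark}, restricted to the partitions of Definition~\ref{def:partitions}. All three corollaries hold on this same event.

Call a schedule \emph{complete} if every $j\in S$ occurs infinitely often. For $Q\in\cD_\ell$, let $\psi_Q$ equal $2^{\ell/2}$ on one child of $Q$, $-2^{\ell/2}$ on the other, and zero elsewhere. Together with the constant, these functions form an anisotropic Haar basis of $L^2([0,1]^S)$.

\begin{corollary}[Ideal spatial adaptation]\label{cor:haar}
Suppose $f^*$ depends only on $u_S$, and let $\beta_Q=\int f^*\psi_Q$. Then
\[
\|\wh f-f^*\|_{L^2(\mu)}^2=\wtd O\Big(\inf_{\sigma\ {\rm complete}}\Big\{\frac{U^2}n+\sum_Q\min\Big(\beta_Q^2,\frac{U^2}n\Big)\Big\}\Big).
\]
\end{corollary}

The expression in braces is the ideal risk of Donoho and Johnstone \cite{dj94}. Donoho \cite{donoho} connected such risks with globally optimized dyadic trees. Corollary~\ref{cor:haar} shows that under SID the greedy algorithm attains them for every schedule.

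\begin{corollary}[Anisotropic Besov classes]\label{cor:besov}
Suppose $f^*$ depends only on $u_S$, and that for some $\tau\in[1,\infty]$, $R>0$ and $\al_j\in(0,1]$,
\begin{equation}\label{besov}
\|f^*(\cdot+te_j)-f^*\|_{L^\tau(\{u_j\le1-t\})}\le Rt^{\al_j}\qquad\text{for all } j\in S,\ t\in(0,1),
\end{equation}
where $e_j$ is the $j$-th unit vector. Let $\al=(\sum_{j\in S}1/\al_j)^{-1}$. Then
\[
\|\wh f-f^*\|_{L^2(\mu)}^2=\wtd O\big(n^{-2\al/(2\al+1)}+n^{-\al\tau}\big).
\]
In particular, the rate is $\wtd O(n^{-2\al/(2\al+1)})$ whenever $\al\ge1/\tau-1/2$.
\end{corollary}

For $\al_j<1$, condition \eqref{besov} defines an anisotropic Besov ball with integrability index $\tau$ and fine index $\infty$. For $\al_j=1$ it includes Lipschitz, Sobolev and bounded variation balls. When $\tau<2$ the smoothness may be spatially inhomogeneous, and linear estimators are suboptimal on such balls \cite{dj98}. The next proposition shows that the exponent $2\al/(2\al+1)$ remains optimal after the ball is intersected with the SID class.

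\begin{proposition}\label{prop:minimax}
Let $\mu$ be uniform and $S=[p]$, and fix $(\al_j)$, $\tau$, $R$ and $U$. There is $\lam>0$ such that every estimator has expected error $\Omega(n^{-2\al/(2\al+1)})$ for some model satisfying Assumptions~\ref{ass:basic}, \ref{ass:sid} and \eqref{besov}.
\end{proposition}

\begin{corollary}[Additive models]\label{cor:additive}
If $f^*(u)=\sum_{j\in S}f_j^*(u_j)$ and each $f_j^*$ has bounded variation, then $\|\wh f-f^*\|_{L^2(\mu)}^2=\wtd O(n^{-2/(s+2)})$.
\end{corollary}

Under Assumption~\ref{ass:design}, this applies to all the additive models for which SID is verified in \cite[Propositions 3.1 and 3.2]{mw}. That paper asks for tighter values of $\lam$ in order to improve the exponent. After pruning, any positive value gives the exponent of the lower bound in \cite{tay}.

A tree on $S$ with $N$ leaves belongs to $\cF_S(N^s)$. So CART competes with every tree when $s=1$, and one may hope for the same when $s>1$. This is false in a strong sense.

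\begin{theorem}\label{thm:sep}
Fix integers $k\ge1$ and $m\ge2$. Let $p=km+1$, let $\mu$ be uniform, and suppose $|\ep_i|\le1$ (zero noise is allowed). For every large $n$ there is a tree $f^*$ with values in $[0,2m+4]$ and $N=O(n^{k/((k+2)m)})$ leaves that satisfies SID with $\lam=1/(200k)$, and for which the following hold with probability at least $1-3/n$.

(i) The least-squares fit among trees with at most $N$ leaves and values bounded by $2m+4$ has error $O(n^{-1+1/m})$.

(ii) For every depth $d$, every subtree $T$ of the CART tree has
\[
\|\wh f_T-f^*\|_{L^2(\mu)}^2=\Omega\big(n^{-2/(k+2)}/\log^2n\big).
\]
\end{theorem}

Since $2/(k+2)<400\lam$ and $m$ is arbitrary, the exponent in \eqref{mwrate} has the right order in $\lam$, and almost all of the error can be optimization error. The signal lies in $\cF_{[p]}(N')$ with $N'=O(n^{k/(k+2)})$, so Theorem~\ref{thm:oracle} is tight here up to logarithms. What defeats CART is that the relevant features change from one region to another.

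\section{Structure of functions satisfying SID condition}\label{sec:structure}

The signal in Theorem~\ref{thm:sep} depends on $km+1$ features while $\lam$ does not depend on $m$. So SID does not bound the number of relevant features. We show that it does bound, exactly, the number that are relevant at any one point.

Let $\Lambda$ be the smallest constant such that
\[
\Var_{\mu_A}\Big(\sum_jg_j(X_j)\Big)\le\Lambda\sum_j\Var_{\mu_A}(g_j(X_j))
\]
for all rectangles $A$ and bounded functions $g_j$. For independent features $\Lambda=1$. In general, $\Lambda\le\bar\theta/\underline\theta$ (Lemma~\ref{lem:bessel}).

\begin{theorem}\label{thm:structure}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:sid} hold, and let $k=\lfloor\Lambda/\lam\rfloor$. Up to null sets, the cube has a partition into sets $F_S$, indexed by the $S\subseteq[p]$ with $|S|\le k$, such that membership in $F_S$ depends only on $u_S$, and
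\begin{equation}\label{decomp}
f^*(u)=\sum_{|S|\le k}f_S(u_S)\,1_{\{u\in F_S\}}\qquad\text{for almost every }u
\end{equation}
for some bounded functions $f_S$. In particular, $f^*$ is a sum of functions of at most $k$ features each.
\end{theorem}

In words, almost every point has $k$ coordinates whose values determine $f^*$, whatever the other coordinates are. This is a continuous analogue of bounded certificate complexity \cite{bdw}. No smoothness is assumed, and \eqref{decomp} has no remainder. By contrast, iterating SID for $d$ levels gives only a depth-$d$ approximation with error $(1-\lam)^d\Var(f^*(X))$.

\begin{example}[Sharpness]
Let $\mu$ be uniform and $f^*(u)=\sum_{j\le k}1_{\{u_j>1/2\}}$. On any rectangle the variance is a sum of $k$ terms, and the split $(j,1/2)$ removes the $j$-th term. So SID holds with $\lam=1/k$, and all $k$ features are needed at almost every point.
\end{example}

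\begin{example}[Analytic signals]
A real-analytic SID function depends on at most $\Lambda/\lam$ features. Indeed, some $F_S$ has positive measure. For $j\notin S$, the derivative $\partial_jf^*$ vanishes almost everywhere on $F_S$, and hence everywhere.
\end{example}

The coefficient obtained in \cite[Proposition 3.1]{mw} for additive models is proportional to $1/p$. When $\bar\theta/\underline\theta$ is bounded, Theorem~\ref{thm:structure} shows that this decay is unavoidable for any function, additive or not, that needs all $p$ features on a set of positive measure.

The theorem also has an algorithmic consequence. Let $h_I$ be the normalized Haar function of a dyadic interval $I$. Let $\Psi_k$ be the set of products $\prod_{j\in S}h_{I_j}(u_j)$ with $|S|\le k$, and let $\Psi_{k,n}$ consist of those whose support has volume at least $1/n$. Each product is a tree of depth at most $3k$. For a large universal constant $C_1$, define the hard thresholding estimator \cite{dj94}
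\[
\wtd f:=\sum_{\psi\in\Psi_{k,n}}\wh\beta_\psi1_{\{|\wh\beta_\psi|>2\zeta\}}\psi,\qquad
\wh\beta_\psi:=\frac1n\sum_{i=1}^ny_i\psi(x_i),\qquad
\zeta:=C_1U\frac{k\log(np)+\log(1/\delta)}{\sqrt n}.
\]

\begin{theorem}\label{thm:poly}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:sid} hold, $\mu$ is uniform, and $k\ge\lfloor1/\lam\rfloor$. With probability at least $1-\delta$, every tree $g$, of any depth $d$ and with any number $N$ of leaves, satisfies
\[
\|\wtd f-f^*\|_{L^2(\mu)}^2\le18\|f^*-g\|_{L^2(\mu)}^2+81\big(1+d\lceil\log_2n\rceil\big)^k\zeta^2N .
\]
For fixed $k$, the estimator can be computed in time $\wtd O(np^k)$.
\end{theorem}

The tree $g$ may use any number of features. Thus for fixed $\lam$, a sum of shallow trees reaches the benchmark \eqref{benchmark} over trees of polylogarithmic depth, up to logarithms, in polynomial time. On the signals of Theorem~\ref{thm:sep}, which are trees of depth $O(\log n)$, its error is $\wtd O(n^{-1+1/m})$.

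\section{Proof sketch of Theorems~\ref{thm:oracle} and \ref{thm:structure}}\label{sec:sketch}

For Theorem~\ref{thm:oracle}, fix a competitor $g$. We cut the CART tree at every node $A$ where $V(A)$ is at most $25/\lam$ times the error of $g$ on $A$. These nodes are disjoint, so together they cost a multiple of $\|f^*-g\|_{L^2(\mu)}^2$. By SID, the remaining tree has depth $D=O(\lam^{-1}\log n)$. Bounding its size by $2^D$ would put $\lam$ in the exponent, as in \eqref{mwrate}.

Instead we count leaves geometrically. Suppose $g$ lives on a grid. If a side of $A$ is contained in one interval of the grid, then splitting that side gains almost nothing for $g$, so the remaining tree never does it. In a tree with this property, each grid cell meets at most $(2D+2)^{s^+}$ leaves, which is polynomial in $D$. For a multiscale partition, we assign each leaf to the first level $\ell$ at which the region needing further refinement is a small fraction of each of its ancestors. The grid argument applies level by level, and a maximal inequality bounds the number of cells involved.

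For Theorem~\ref{thm:structure}, fix a point $x$ and a number $t>0$. Brouwer's fixed point theorem gives a rectangle $A\ni x$ on which no split gains more than $t$, while the best split of every side shorter than $[0,1]$ gains exactly $t$. SID gives $V(A)\le t/\lam$, and the gains of different features add up to at most $\Lambda V(A)$. So $A$ constrains at most $\Lambda/\lam$ features. Letting $t\to0$ shows that this many coordinates determine $f^*$ at $x$. A second use of SID shows that the minimal set of such coordinates is unique.

\section{Conclusion and discussions}

Under SID, CART loses only logarithmic factors against grids and multiscale partitions, but it can lose almost the whole exponent against general trees. SID itself forces exact local sparsity, and for the uniform design this lets a polynomial-time estimator avoid that loss.

The results have limits. Theorem~\ref{thm:oracle} uses pruning or early stopping and Assumption~\ref{ass:design}, so it does not replace \eqref{mwrate} for trees of fixed depth or for arbitrary bounded densities. Its logarithmic factor grows with $s^+$. The signal in Theorem~\ref{thm:sep} depends on $n$, and Theorem~\ref{thm:poly} needs a known design and a lower bound on $\lam$. We do not know whether an ensemble of greedy trees can achieve Theorem~\ref{thm:poly} in time linear in $p$.

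\appendix

\section{Proof of Theorem~\ref{thm:oracle}}

\subsection{Notations}

For a function $h$, define $V_h$ and $\Dt_h$ as $V$ and $\Dt$ with $h$ in place of $f^*$. Let $h_A$ be the mean of $h$ under $\mu_A$, and let $\|h\|_A^2=\int_Ah^2d\mu$. If both children of a split have positive measure, its \emph{stump} $\chi$ is $1_{A_L}$ standardized to mean zero and variance one under $\mu_A$. Then
\begin{equation}\label{stump}
\Dt_h(A,j,b)=\sum_{B\in\{A_L,A_R\}}\mu(B)(h_B-h_A)^2=\mu(A)\big(\Ex_{\mu_A}[h\chi]\big)^2 .
\end{equation}
Hence $\sqrt{\Dt_h(A,j,b)}$ and $\sqrt{V_h(A)}$ are seminorms in $h$, and both are at most $\|h\|_A$. Let $\cA_{p,d}$ be the set of rectangles with at most $d$ sides different from $[0,1]$. For a tree $T$, let $B(T)$ be the sum of $V(A)$ over its leaves.

\subsection{Technical lemmas}

The first lemma is essentially known \cite{mw,xct}. We include a short proof.

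\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:basic}, if $C_0$ in \eqref{xi} is a large enough universal constant, then with probability at least $1-\delta$,
\begin{align*}
\sqrt{\mu(A)}\,|\bar y_A-f^*_A|&\le\xi&&\text{for all }A\in\cA_{p,d},\\
\big|\wh\Dt(A,j,b)^{1/2}-\Dt(A,j,b)^{1/2}\big|&\le\xi&&\text{for all }A\in\cA_{p,d-1}\text{ and all }j,b.
\end{align*}
\end{lemma}

\begin{proof}
Let $P$ and $P_n$ be the true and empirical laws of $(x_i,y_i)$, and let $d'=\min\{d,p\}$. The sets $E=A\times(t,\infty)$ with $A\in\cA_{p,d}$ pick out at most $p^{d'}(2n+1)^{2d'+1}$ subsets of any $2n$ points. By Lemma~\ref{lem:vc}, with probability at least $1-\delta$ they all satisfy $|\sqrt{P(E)}-\sqrt{P_n(E)}|\le\omega:=\xi/(26U)$.

Put $a=\sqrt{\mu(A)}$, $a'=\sqrt{\mu_n(A)}$, $c=\sqrt{P(E)}\le a$ and $c'=\sqrt{P_n(E)}\le a'$. Taking $t<-U$ shows that $|a-a'|\le\omega$. If $aa'>0$, then
\[
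\Big|\frac ca-\frac{c'}{a'}\Big|\le\frac{|c-c'|}a+\frac{c'}{a'}\cdot\frac{|a-a'|}a\le\frac{2\omega}a .
\]
So the true and empirical probabilities of $\{y>t\}$ given $A$ differ by at most $4\omega/a$. Integrating over $t\in[-U,U]$ gives $a|\bar y_A-f_A^*|\le8U\omega$. This also holds if $aa'=0$, because then $a\le\omega$.

For a child $B$ of $A$, the numbers $\sqrt{\mu(B)}(f^*_B-f^*_A)$ and $\sqrt{\mu_n(B)}(\bar y_B-\bar y_A)$ therefore differ by at most $(8+8+2)U\omega$. The second bound follows from \eqref{stump}, the triangle inequality in $\R^2$, and $18\sqrt2<26$.
\end{proof}

\begin{lemma}\label{lem:dead}
Let $A$ and $j$ be as in Assumption~\ref{ass:design}, and let $W=X_{S\setminus\{j\}}$. Suppose that $\mu_A(E)\le\lam/128$, and that on $A$ both $1_E$ and $g1_{E^c}$ are functions of $W$. Then $\Dt_g(A,j,b)\le\lam V_g(A)/16$ for all $b$.
\end{lemma}

\begin{proof}
Take all expectations under $\mu_A$. Let $\eta=\sqrt\lam/8$ and $g_0=g-g_A$, and let $\chi$ be the stump of the split. The marginal density $q$ of $X_j$ is a mixture of the $q(\cdot\mid w)$, so $|q(t\mid w)-q(t)|\le\eta q(t)$. Hence $|\Ex[\chi\mid W]|\le\eta$ and $\Ex[\chi^2\mid W]\le2$. Since $g_01_{E^c}$ and $1_E$ are functions of $W$,
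\[
|\Ex[g_0\chi]|\le|\Ex[g_01_{E^c}\chi]|+|\Ex[g_01_E\chi]|\le\big(\eta+\sqrt{2\mu_A(E)}\big)\sqrt{\Ex g_0^2}\le\frac{\sqrt\lam}4\sqrt{\Ex g_0^2}.
\]
Now apply \eqref{stump}.
\end{proof}

A split of $A$ along $j$ \emph{respects} a grid if $A_j$ is not contained in a single interval of the grid's $j$-th partition. The threshold of the split need not be a grid point.

\begin{lemma}\label{lem:count}
If all splits of a tree of depth at most $D$ respect a grid on $S^+$, then each cell $Q$ of the grid meets at most $(2D+2)^{s^+}$ leaves.
\end{lemma}

\begin{proof}
For a node $A$ meeting $Q$, let $w$ be the number of $j$ with $A_j\not\subseteq Q_j$. Let $w'$ be the number of $j$ for which $A_j$ extends beyond $Q_j$ at both ends. Then $w'\le w\le s^+$, and neither number increases on passing to a child that meets $Q$. We show by induction on $h$ that if the tree below $A$ has height at most $h$, then at most $2^{w'}(h+1)^w$ of its leaves meet $Q$.

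This is clear if $A$ is a leaf or if only one child meets $Q$. Suppose $A$ is split along $j$ and both children meet $Q$. Then the threshold lies in the interior of $Q_j$, and $A_j\not\subseteq Q_j$ by hypothesis. If $A_j$ extends beyond both ends of $Q_j$, then $w'$ drops by one in each child, and the count is at most $2\cdot2^{w'-1}h^w$. If it extends beyond one end only, then $w$ drops by one in one child, and the count is at most $2^{w'}(h^w+h^{w-1})\le2^{w'}(h+1)^w$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:oracle}}

We work on the event of Lemma~\ref{lem:conc} and prove the version with $\rho\ge0$. For an internal node $A$, write $\Dt(A)$ and $\wh\Dt(A)$ for the two impurity decreases of the split chosen by CART. Recall that $\xi\le\sqrt\ga/3$. At an internal node of $T_\ga$ we have $\wh\Dt(A)>\ga$, so $\Dt(A)^{1/2}\ge\frac23\wh\Dt(A)^{1/2}$ and $\Dt^*(A)^{1/2}\le\frac43\wh\Dt(A)^{1/2}$. At a leaf of $T_\ga$ of depth less than $d$, every split has $\wh\Dt\le\ga$. Therefore
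\begin{align}
\Dt(A)&\ge\max\{4\ga/9,\ \Dt^*(A)/4\}&&\text{at internal nodes of }T_\ga,\label{internal}\\
\Dt^*(A)&\le2\ga&&\text{at leaves of }T_\ga\text{ of depth less than }d.\label{leaf}
\end{align}

\underline{Step 1: reduction to a subtree of $T_\ga$.}
Under either selection rule, $\wh T$ contains $T_\ga$. Indeed, if a leaf of the pruned tree were internal in $T_\ga$, splitting it would lower the penalized error. Let $T^0$ be any subtree of $T_\ga$, and let $\nu=|\wh T|-|T^0|$. The $\nu$ splits of $\wh T$ outside $T^0$ satisfy $\sum\wh\Dt(A)\ge\ga\nu$, by the stopping rule or by optimality of the pruned tree. Since $\wh\Dt(A)\le2\Dt(A)+2\ga/9$ and $\sum\Dt(A)=B(T^0)-B(\wh T)$, we get $\ga\nu\le3(B(T^0)-B(\wh T))$. Consequently
\begin{equation}\label{reduce}
\|\wh f-f^*\|_{L^2(\mu)}^2\le B(\wh T)+\xi^2|\wh T|\le3B(T^0)+\ga|T^0| .
\end{equation}

\underline{Step 2: the choice of $T^0$.}
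Fix $g\in\cF_S(N)$ and put $e=f^*-g$. Call a node $A$ \emph{settled} if
\[
V(A)\le25\lam^{-1}\|e\|_A^2+\rho\mu(A).
\]
Obtain $T^0$ from $T_\ga$ by ending each path at its first settled node, if there is one. SID applies at unsettled nodes. So by \eqref{internal}, every internal node of $T^0$ has
\begin{equation}\label{contract}
\Dt(A)\ge\lam V(A)/4 .
\end{equation}
An internal node at depth $i$ thus satisfies $U^2/n\le4\ga/9\le V(A)\le(1-\lam/4)^iU^2$, which gives $i\le4\lam^{-1}\log n$. Hence $T^0$ has depth at most $D:=\lfloor5\lam^{-1}\log n\rfloor<d$. By \eqref{leaf} and SID, its unsettled leaves have $V(A)\le2\ga/\lam$. Inserting this in \eqref{reduce} gives
\begin{equation}\label{almost}
\|\wh f-f^*\|_{L^2(\mu)}^2\le75\lam^{-1}\|e\|_{L^2(\mu)}^2+3\rho+7\lam^{-1}\ga|T^0| .
\end{equation}

We also note that \emph{Lemma~\ref{lem:dead} applies to no split of $T^0$}. Otherwise \eqref{contract} and the seminorm property would give
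\[
\tfrac12\sqrt{\lam V(A)}\le\sqrt{\Dt(A)}\le\tfrac{\sqrt\lam}4\big(\sqrt{V(A)}+\|e\|_A\big)+\|e\|_A .
\]
Then $\sqrt{\lam V(A)}\le5\|e\|_A$, and $A$ would be settled.

It remains to bound $|T^0|$. For a grid $\cG$ on $S$, let $\cG^+$ be obtained by adding the multiples of $2^{-r}$ as endpoints in every feature of $S^+$. Each cell of $\cG$ is a union of at most $2^{rs^+}$ cells of $\cG^+$. If a split of $A$ along $j$ does not respect $\cG^+$, then
\begin{equation}\label{segments}
\parbox{0.82\textwidth}{$A$ and $j$ are as in Assumption~\ref{ass:design}, and on $A$ the cell of $\cG$ containing $u$ depends only on $u_{S\setminus\{j\}}$.}
\end{equation}
Put $H=(2^r(2D+2))^{s^+}$.

\underline{Step 3: grids.}
Suppose $g$ is constant on the cells of a grid $\cG$. By \eqref{segments} and Lemma~\ref{lem:dead} with $E=\emptyset$, every split of $T^0$ respects $\cG^+$. Lemma~\ref{lem:count} gives $|T^0|\le HN$.

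\underline{Step 4: multiscale partitions.}
Suppose $g$ is constant on a multiscale partition. Let $\Omega_\ell$ be the union of the cells of $\cD_\ell$ that are internal nodes of the finite subtree defining it. Then $g$ is constant on each cell of $\cD_\ell$ outside $\Omega_\ell$. Counting internal nodes gives
\begin{equation}\label{omega}
\sum_{\ell\ge0}2^\ell|\Omega_\ell|\le N-1 .
\end{equation}
Define the \emph{level} of a leaf of $T^0$ as the least $\ell\ge0$ such that $\mu_A(\Omega_\ell)\le\lam/128$ for all its proper ancestors $A$. It exists because $\Omega_\ell$ is eventually empty.

By \eqref{segments} and Lemma~\ref{lem:dead} with $E=\Omega_\ell$, every split above a leaf of level $\ell$ respects $\cD_\ell^+$. Apply Lemma~\ref{lem:count} to the subtree formed by all these splits. It shows that each cell of $\cD_\ell$ meets at most $H$ leaves of level $\ell$. In particular, at most $H$ leaves have level $0$.

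A leaf of level $\ell\ge1$ has an ancestor $A$ with $\mu_A(\Omega_{\ell-1})>\lam/128$. Conditioning on the features outside $S$ gives
\[
|A\cap\Omega_{\ell-1}|\ge a|A|,\qquad a:=\lam/(128\kappa_S).
\]
Let $h_j$ be the side lengths of the cells of $\cD_\ell$, and put $K=\prod_{j\in S}\max\{1,|A_j|/h_j\}$. The rectangle $A$ meets at most $3^sK$ of these cells, and each covers at most a fraction $1/K$ of $A$. So at least $aK$ of them lie in $\Omega_{\ell-1}$. The union of the cells meeting $A$ is therefore a rectangle in which $\Omega_{\ell-1}$ occupies a fraction at least $3^{-s}a$.

By Lemma~\ref{lem:max}, applied in the coordinates $S$, the union of all such rectangles has volume at most $(9C_2)^sa^{-2}|\Omega_{\ell-1}|$. This union consists of cells of $\cD_\ell$, each of volume $2^{-\ell}$, and it contains every leaf of level $\ell$. Summing over $\ell$ and using \eqref{omega},
\[
|T^0|\le H+H(9C_2)^sa^{-2}\sum_{\ell\ge1}2^\ell|\Omega_{\ell-1}|\le2(9C_2)^sa^{-2}HN .
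\]
In both Steps 3 and 4, substituting the bound in \eqref{almost} proves the theorem.\qed

\section{Other proofs in Section~\ref{sec:oracle}}

\subsection{Proof of Example~\ref{ex:design}}

It suffices to prove the ratio bound when conditioning on a larger set of features, since it passes to mixtures. Case (i) is immediate, as is case (ii) for $j\notin S^+$. Suppose $\log p_X$ varies by at most $\ep$ along every segment of $A$ parallel to axis $j$. Then the density of $X_j$ given all other features is within a factor $e^{\pm\ep}$ of uniform on $A_j$, so the ratio is at most $e^{2\ep}$. For large $r$, this settles the short sides in (ii) and (iii). In (iii) we also have $\kappa_S\le e^{2Ks}$.

For (iii), let $S^+$ be the set of indices within distance $\ell$ of $S$, and let $j\notin S^+$. Condition on all features at distance more than $\ell$ from $j$. The density of $X_j$ is then proportional to a product of a left and a right factor. If $j\le\ell+1$, the left factor does not depend on the conditioning. Otherwise it is $m_\ell(\cdot\,;w)$, where $w=u_{j-\ell-1}$,
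\[
m_0(x;w)=e^{\varphi(w,x)},\qquad m_{i+1}(y;w)=\int e^{\varphi(x,y)}m_i(x;w)\,dx,
\]
and each step uses the appropriate potential $\varphi$ and side of $A$.

Put $R_i=m_i(\cdot\,;w)/m_i(\cdot\,;w')$. Then $R_0\in[e^{-K},e^K]$ and $R_{i+1}(y)=\int R_i\,d\pi_y$, where $\pi_y(dx)\propto e^{\varphi(x,y)}m_i(x;w')dx$ is a probability measure. Since $\pi_y\ge e^{-2K}\pi_{y'}$, each step multiplies the oscillation of $R_i$ by at most $1-e^{-2K}$. The right factor is treated in the same way. So the ratio of two conditional densities is at most $(1+e^{2K}(1-e^{-2K})^\ell)^2$, which is small enough for some $\ell$ depending on $K$ and $\lam$.\qed

\subsection{Proofs of Corollaries~\ref{cor:haar}, \ref{cor:besov} and \ref{cor:additive}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
Fix $\sigma$. Let $g$ keep the constant term and the $K$ Haar terms with $\beta_Q^2>U^2/n$. Since $\beta_Q^2\le U^22^{-\ell}$ for $Q\in\cD_\ell$, these terms have $2^\ell<n$. Splitting their cells and all ancestors shows that $g\in\cF_S(N)$ with $N\le1+K(1+\log_2n)$. The density of $X_S$ is at most $\kappa_S$, so $\|f^*-g\|_{L^2(\mu)}^2$ is at most $\kappa_S$ times the sum of the discarded $\beta_Q^2$. Apply Theorem~\ref{thm:oracle}.
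\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:besov}]
We may assume $\tau\le2$. Use the schedule that always halves a side $h_j$, $j\in S$, with the largest value of $h_j^{\al_j}$. These values then stay within a factor $2$ of each other. At level $\ell$ we have $\prod_jh_j=2^{-\ell}$, so
\begin{equation}\label{sides}
2^{-\ell\al-1}\le h_j^{\al_j}\le2^{-\ell\al+1}\qquad(j\in S).
\end{equation}
Let $P_\ell$ average over the cells of $\cD_\ell$. It is a product of $L^\tau$ contractions $P_\ell^{(j)}$, one for each coordinate. By Jensen's inequality and \eqref{besov},
\[
\|f^*-P_\ell^{(j)}f^*\|_\tau^\tau\le\frac2{h_j}\int_0^{h_j}(Rt^{\al_j})^\tau dt\le2(Rh_j^{\al_j})^\tau .
\]
Hence $\|f^*-P_\ell f^*\|_\tau\lesssim2^{-\ell\al}$. The function $\delta_\ell=P_{\ell+1}f^*-P_\ell f^*$ has modulus $2^{\ell/2}|\beta_Q|$ on $Q\in\cD_\ell$. Therefore
\[
\sum_{Q\in\cD_\ell}\min\Big(\beta_Q^2,\frac{U^2}n\Big)=\int\min\Big(\delta_\ell^2,\frac{2^\ell U^2}n\Big)\lesssim\min\Big\{\frac{2^\ell}n,\ \Big(\frac{2^\ell}n\Big)^{1-\tau/2}2^{-\ell\al\tau}\Big\}.
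\]
For $2^\ell\le n^{1/(2\al+1)}$, the first bound is at most $n^{-2\al/(2\al+1)}$. The second bound is monotone in $\ell$. It equals $n^{-2\al/(2\al+1)}$ when $2^\ell=n^{1/(2\al+1)}$, and $n^{-\al\tau}$ when $2^\ell=n$. This handles the levels below $J=\lceil\log_2n\rceil$. The other levels contribute at most
\[
\|f^*-P_Jf^*\|_2^2\le(2U)^{2-\tau}\|f^*-P_Jf^*\|_\tau^\tau\lesssim n^{-\al\tau}.
\]
Apply Corollary~\ref{cor:haar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
Cut feature $j$ at the $K$-quantiles of the variation of $f_j^*$. In the interior of each resulting interval, $f_j^*$ oscillates by $O(1/K)$. This gives $g\in\cF_S(K^s)$ with squared error $O(K^{-2})$. Take $K=\lceil n^{1/(s+2)}\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}

We first find, for each $a\in(0,1]$, an $a$-H\"older function $W_a$ such that every interval $I$ has a split with impurity decrease $\gtrsim|I|^{1+2a}$. For $a=1$ take $W_1(t)=t$. For $a<1$ take the Weierstrass function $W_a(t)=\sum_{l\ge0}b^{-la}\sin(\pi b^lt)$, with $b$ a large even integer.

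Let $\Phi(t)=\int_{\inf I}^t(W_a-(W_a)_I)$. Choose $h=b^{-i}\in(|I|/(3b),|I|/3]$, and $t\in h\mathbb Z$ with $[t-h,t+h]$ in the closure of $I$. Then
\[
\Phi(t+h)-2\Phi(t)+\Phi(t-h)=\frac4\pi\sum_{l\ge0}b^{-l(1+a)}\sin^2(\pi b^{l-i}/2)\cos(\pi b^lt).
\]
The terms with $l>i$ vanish, and the term $l=i$ has modulus $(4/\pi)h^{1+a}$. The remaining terms total at most $\pi h^{1+a}\sum_{q\ge1}b^{-q(1-a)}$. So $\sup_I|\Phi|\ge h^{1+a}/4$ when $b$ is large. By \eqref{stump}, the split at $x$ has impurity decrease at least $4\Phi(x)^2/|I|$, which proves the assertion.

Put $F(u)=\sum_jW_{\al_j}(u_j)$ and $\omega(A)=|A|^{1/2}\max_j|A_j|^{\al_j}$. Every rectangle has $\sqrt{V_F(A)}\lesssim\omega(A)$ and a split with $\sqrt{\Dt_F}\gtrsim\omega(A)$. Let $v$ satisfy $\|v\|_\infty\le1$ and $|v(u)-v(u')|\le c\sum_j|u_j-u_j'|^{\al_j}$. Then $\sqrt{V_v(A)}\le cp\,\omega(A)$. For small $c$, the seminorm property shows that all these functions $F+v$ satisfy SID with a common $\lam>0$. After multiplication by a small constant, they also satisfy \eqref{besov} and are bounded by $U/2$.

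Now take responses in $\{-U,U\}$ and use the schedule in \eqref{sides}, with $2^\ell$ of order $n^{1/(2\al+1)}$. Let $v$ range over sums of smooth bumps of height $c'2^{-\ell\al}$ with arbitrary signs, one in each cell of $\cD_\ell$. These $v$ are admissible for small $c'$. Changing one sign changes the law of the sample by Kullback--Leibler divergence $O(n2^{-\ell(2\al+1)})=O(1)$. Assouad's lemma \cite[Section 2.7.2]{tsybakov} gives the lower bound $\Omega(2^{-2\ell\al})$.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Constants may depend on $k$ and $m$. Write the features as $v$ and $z_{i,l}$, with $i\in[m]$ and $l\in[k]$, and call $(z_{i,l})_{l\in[k]}$ \emph{block} $i$. Put
\[
L=\lceil n^{1/((k+2)m)}\rceil,\qquad t_i=L^{-2i}\quad(0\le i\le m),\qquad t_{m+1}=t_m/\log^2n,\qquad t_{m+2}=0 .
\]
Take $n$ so large that $L\ge6$ and $\log^2n\ge4$. \emph{Stage} $i$ is the set $\{t_i<v\le t_{i-1}\}$. With the staircase $w(z)=(\lceil Lz\rceil-1)/L$, define
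\[
f^*=\begin{cases}2i+\frac1k\sum_{l=1}^kw(z_{i,l})&\text{on stage }i\le m,\\[2pt] 2i&\text{on stage }i\in\{m+1,m+2\}.\end{cases}
\]
Splitting $v$ first shows that $f^*$ is a tree with $N=mL^k+2$ leaves and depth $O(\log n)$. Part (i) then holds with probability at least $1-1/n$ by Lemma~\ref{lem:erm}.

\begin{claim}\label{claim:stair}
Under the uniform law on any interval, some split removes at least $1/16$ of the variance of $w$. If the interval has length $h>4/L$, the variance is at least $h^2/64$.
\end{claim}

\begin{proof}
A split with proportions $q$ and $1-q$ removes $q(1-q)$ times the squared difference of the two means. Suppose $h\le4/L$. Then the interior of the interval contains at most four jumps, with proportions $q_i$, and the standard deviation is at most $L^{-1}\sum_i\sqrt{q_i(1-q_i)}$. By monotonicity, the split at jump $i$ removes at least $L^{-2}q_i(1-q_i)$.

Suppose $h>4/L$. Since $0\le z-w(z)\le1/L$, the means of the two halves differ by at least $h/4$. So the midpoint split removes at least $h^2/64$, while the standard deviation is at most $h/\sqrt{12}+1/(2L)\le h/2$.
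\end{proof}

\begin{claim}\label{claim:sid}
The function $f^*$ satisfies SID with $\lam=1/(200k)$.
\end{claim}

\begin{proof}
Fix $A$, work under $\mu_A$, and let $\Gamma=\Dt^*(A)/\mu(A)$. Let $\pi_i$ be the probability of stage $i$ and $q_i$ that of $\{v\le t_i\}$, with $q_i=0$ for $i\ge m+2$. Let $i_0$ be the first stage with $\pi_{i_0}>0$. Since $t_{i+1}\le t_i/4$, we have $q_{i+1}\le q_i/4$ for $i\ge i_0$. In particular $q_{i_0+1}\le1/4$, so the most likely stage $i^*$ has $\pi_{i^*}\ge1/3$.

The function $F(v)=\Ex[f^*\mid v]$ is monotone and constant on stages, with jumps of size between $1$ and $3$. So $q_i(1-q_i)\le\Gamma$ for all $i$, and
\[
\sqrt{\Var F}\le3\sum_{i\ge i_0}\sqrt{q_i(1-q_i)}\le3\big(\sqrt\Gamma+2\sqrt{q_{i_0+1}}\big)\le3\big(1+4/\sqrt3\big)\sqrt\Gamma\le10\sqrt\Gamma .
\]
Now $\Var f^*=\Var F+\sum_i\pi_i\Var(f^*\mid\text{stage }i)$. Two independent points fall in different stages with probability at least $1-\pi_{i^*}$, so $1-\pi_{i^*}\le2\Var F$. The stages other than $i^*$ thus contribute at most $(1-\pi_{i^*})/4\le50\Gamma$.

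If $i^*>m$, stage $i^*$ contributes nothing. Otherwise, splitting $z_{i^*,l}$ and using Claim~\ref{claim:stair} gives $\pi_{i^*}^2k^{-2}\Var\,w(z_{i^*,l})\le16\Gamma$ for each $l$. So this stage contributes at most $48k\Gamma$. In total, $\Var f^*\le(150+48k)\Gamma\le200k\Gamma$.
\end{proof}

Apply Lemma~\ref{lem:conc} with $d=p+1$, $\delta=1/n$ and $U=2m+5$. Its event covers all rectangles, and $\xi^2$ is of order $\log n/n$. Let $G=\{v\le t_{m+1}\}$ be the last stage. By the Chernoff bound, for large $n$ it contains at most $2nt_{m+1}$ observations with probability at least $1-1/n$. We work on these two events.

Let $\nu(A)$ be the volume of $A$ in the $z$ coordinates. Call a node \emph{large} if $t_m\nu(A)\ge32\xi^2$, and \emph{small} otherwise. Ancestors of large nodes are large.

\begin{claim}\label{claim:path}
There is a constant $K$ such that, for large $n$, every large node meeting $G$ has the following properties. Its $v$-side is $(0,b]$ with $b\ge t_{m-1}/16$. For each $i\le m$ with $b<t_{i-1}/16$, its sides in block $i$ have length at most $K/L$.
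\end{claim}

\begin{proof}
The root has these properties. Suppose a large node $A$ has them, and write $\nu=\nu(A)$. Since $b\ge2t_m$, the split at $v=t_m$ shows that $\Dt^*(A)\ge t_m\nu/2\ge16\xi^2$. The split chosen by CART therefore satisfies
\[
\Dt(A)^{1/2}\ge\Dt^*(A)^{1/2}-2\xi\ge\tfrac12\Dt^*(A)^{1/2}.
\]
If it is along a $z$ coordinate, both children inherit the properties. Suppose it is at $v=t$, and let $i\le m$ satisfy $t<t_{i-1}/16\le b$. We show that the sides of $A$ in block $i$ are short.

Splits along $v$ have the same impurity decrease for $f^*$ as for $F(v)=\Ex_{\mu_A}[f^*\mid v]$. Let $F_1$ equal $F$ for $v>t_i$, and for $v\le t_i$ let it equal the value $c$ of $F$ on stage $i$. Then $\|F-F_1\|_A\le a:=U\sqrt{t_i\nu}$. If $b\le t_{i-1}$, then $F_1$ is constant on $A$. Otherwise, for $x\le t_{i-1}$,
\[
\Dt_{F_1}(A,v,x)=\nu\,\frac{xb}{b-x}\,\big(c-(F_1)_A\big)^2,
\]
and so $\Dt_{F_1}(A,v,t)\le\frac1{16}\Dt_{F_1}(A,v,t_{i-1})$. In both cases,
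\[
\tfrac12\Dt^*(A)^{1/2}\le\Dt_{F_1}(A,v,t)^{1/2}+a\le\tfrac14\big(\Dt^*(A)^{1/2}+a\big)+a .
\]
Hence $\Dt^*(A)\le25a^2$, and $V(A)\lesssim t_i\nu$ by Claim~\ref{claim:sid}.

On the other hand, stage $i$ has measure at least $t_{i-1}\nu/32$ in $A$. If a side in block $i$ has length $h>4/L$, Claim~\ref{claim:stair} gives $V(A)\gtrsim t_{i-1}\nu h^2$. So $h^2\lesssim t_i/t_{i-1}=L^{-2}$. This determines $K$.

If $t<t_{m-1}/16$, then all $m$ blocks have short sides, by this argument or by the hypothesis on $A$. Then $t_m\nu\le K^{km}L^{-(k+2)m}\le K^{km}/n$, which contradicts largeness when $n$ is large. So $t\ge t_{m-1}/16$. The left child has the stated properties, and the right child misses $G$.
\end{proof}

\subsubsection*{Completing the proof of Theorem~\ref{thm:sep}}

Fix any subtree $T$, and recall that $f^*=2m+4$ on $G$. Let $A$ be a large leaf meeting $G$. Claim~\ref{claim:path} gives $f^*_A\le2m+2+2t_{m+1}/b\le2m+\frac52$ and $\mu(A)\ge32\xi^2$. So $\bar y_A\le2m+3$.

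Every other leaf meeting $G$ lies in a maximal small node. If that node contains no observation from $G$, then all its responses are at most $2m+3$, and so is the prediction. The maximal small nodes are disjoint, so at most $2nt_{m+1}$ of them contain an observation from $G$. Each meets $G$ in measure at most $32\xi^2/\log^2n$. Together these nodes cover at most a fraction $64n\xi^2/\log^2n\le1/2$ of $G$ when $n$ is large.

Thus $|\wh f_T-f^*|\ge1$ on at least half of $G$. The error is at least $t_{m+1}/2=\Omega(n^{-2/(k+2)}/\log^2n)$.\qed

\section{Proofs in Section~\ref{sec:structure}}

Write $\Dt_j(A)=\sup_b\Dt(A,j,b)$ and $\kappa=\bar\theta/\underline\theta$. For $S\subseteq[p]$, let $\varphi_S(u)$ be the variance of $f^*(u_S,\cdot)$ under the uniform law on the other coordinates. Put $E_S=\{u:\varphi_S(u)=0\}$. Membership in $E_S$ depends only on $u_S$. We use the formula
\begin{equation}\label{variational}
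V(A)=\min_{|c|\le U}\int_A(f^*-c)^2p_X .
\end{equation}
It shows that $|V(A)-V(A')|\le4U^2\mu(A\triangle A')$. So $\Dt_j(A)$ is continuous in the endpoints of $A$, and it vanishes when $|A|=0$. It also gives the following stability property.

\begin{quote}
(S) Replace $(f^*,p_X)$ by a pair $(\wtd f,\wtd p)$ obeying the same bounds. Then $V(A)$ and each $\Dt(A,j,b)$ change by at most a constant times $\int_A(|f^*-\wtd f|+|p_X-\wtd p|)$. If $\wtd f$ and $\wtd p$ do not depend on $u_j$, then splits along $j$ have zero impurity decrease for the new pair.
\end{quote}

\subsection{Technical lemmas}

Assumptions~\ref{ass:basic} and \ref{ass:sid} are in force, and $k=\lfloor\Lambda/\lam\rfloor$.

\begin{lemma}\label{lem:bessel}
We have $\Lambda\le\kappa$, and $\sum_j\Dt_j(A)\le\Lambda V(A)$ for every rectangle $A$.
\end{lemma}

\begin{proof}
Under Lebesgue measure on $A$ the coordinates are independent. Hence
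\[
\min_c\int_A\Big(\sum_jg_j-c\Big)^2d\mu\le\bar\theta\sum_j\min_c\int_A(g_j-c)^2du\le\kappa\sum_jV_{g_j}(A),
\]
which is the first statement. For the second, choose a stump $\chi_j$ along each feature and let $c_j=\Ex_{\mu_A}[f^*\chi_j]$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_jc_j^2\Big)^2={\rm Cov}_{\mu_A}\Big(f^*,\sum_jc_j\chi_j\Big)^2\le\Var_{\mu_A}(f^*)\,\Lambda\sum_jc_j^2 .
\]
Use \eqref{stump} and take the supremum over the stumps.
\end{proof}

\begin{lemma}\label{lem:brouwer}
For every $x\in(0,1)^p$ and $t>0$, there are a set $S$ with $|S|\le k$ and a rectangle $A\ni x$ of positive volume such that $A_j=[0,1]$ for $j\notin S$, $\Dt_j(A)=t$ for $j\in S$, and $V(A)\le t/\lam$.
\end{lemma}

\begin{proof}
For $a\in[0,1]^p$, let $A(a)=\prod_j[(1-a_j)x_j,\ x_j+a_j(1-x_j)]$. Map $a$ to the vector whose $j$-th coordinate is $a_j+t-\Dt_j(A(a))$, truncated to $[0,1]$. This map is continuous, so by Brouwer's theorem it has a fixed point $a$. Let $A=A(a)$.

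No $a_j$ is zero, since then $\Dt_j(A)=0$ and the map would increase $a_j$. Let $S=\{j:a_j<1\}$. The fixed point equation gives $\Dt_j(A)=t$ for $j\in S$ and $\Dt_j(A)\le t$ for $j\notin S$. By SID, $V(A)\le t/\lam$. By Lemma~\ref{lem:bessel}, $|S|t\le\Lambda V(A)\le\Lambda t/\lam$.
\end{proof}

\begin{lemma}\label{lem:cover}
Almost every point belongs to some $E_S$ with $|S|\le k$.
\end{lemma}

\begin{proof}
Take $x\in(0,1)^p$ at which Lemma~\ref{lem:diff}(i) holds for every $\varphi_S$, and Lemma~\ref{lem:diff}(ii) holds for $f^*$ and $p_X$. Almost every $x$ qualifies. Suppose $\varphi_S(x)>0$ for all $|S|\le k$.

Let $A^t$ and $S^t$ be given by Lemma~\ref{lem:brouwer}. Since $A^t$ constrains only the features in $S^t$, formula \eqref{variational} and Lemma~\ref{lem:diff}(i) give
\[
t/\lam\ge V(A^t)\ge\underline\theta\int_{A^t}\varphi_{S^t}\ge c|A^t|,
\]
where $c>0$ does not depend on $t$. So $|A^t|\to0$ as $t\to0$. Along a subsequence, $|A_j^t|\to0$ for some fixed $j$. Eventually $j\in S^t$, and then $\Dt_j(A^t)=t\ge\lam c|A^t|$.

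Now apply (S) to the pair obtained by freezing the $j$-th argument at $x_j$. By Lemma~\ref{lem:diff}(ii), $\Dt_j(A^t)=o(|A^t|)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:meet}
For all $S$ and $S'$, we have $E_S\cap E_{S'}\subseteq E_{S\cap S'}$ up to a null set.
\end{lemma}

\begin{proof}
We may assume that neither set contains the other. Write $u=(w,y,z)$, where $w=u_{S\cap S'}$, $y=u_{S\setminus S'}$ and $z=u_{[p]\setminus S}$.

First, for almost every $w$, the slice $f^*(w,\cdot)$ satisfies SID for the density proportional to $p_X(w,\cdot)$. There is nothing to prove if $S\cap S'=\emptyset$. Otherwise let $w$ be a Lebesgue point of the $L^1$-valued map $w\mapsto(f^*(w,\cdot),p_X(w,\cdot))$. For a rectangle $B$ in the slice, apply SID to $Q\times B$, divide by $|Q|$, and let the cube $Q$ shrink to $w$. By (S), the terms from splits along $w$ tend to zero, and all other terms converge, uniformly in the threshold, to their counterparts on the slice.

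Fix such a $w$ for which the slice of $E_S\cap E_{S'}$ has positive measure, and let $f=f^*(w,\cdot,\cdot)$. It suffices to show that $f$ is almost everywhere constant. The function $f(y,\cdot)$ is a.e.\ constant for $y$ in a set $Y_0$ of positive measure. By Fubini's theorem, $f(\cdot,z)$ is a.e.\ constant for $z$ in a set $Z_0$ of positive measure. Comparing the two on $Y_0\times Z_0$ shows that almost all these constants coincide. Subtract their common value from $f$, and suppose that $f$ is not a.e.\ zero.

Let $\eta=\lam/(4\kappa)$, and let $Y$ be the set of $y$ for which $f(y,\cdot)$ is not a.e.\ zero. Both $Y$ and its complement have positive measure. Shrink the unit cube continuously to a density point of the complement. Along the way we meet a cube $B$ in which $Y$ occupies a fraction in $(0,\eta)$. Next let $Z$ be the set of $z$ for which $f(\cdot,z)$ is not a.e.\ zero on $B$. It has positive measure, and it misses almost all of $Z_0$. So there is a cube $B'$ in which $Z$ occupies a fraction in $(0,\eta)$.

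On $B\times B'$, the function $f$ is not a.e.\ zero, and it vanishes a.e.\ outside $Y\times Z$. Take expectations under the slice law conditioned on $B\times B'$. The set $Y\times Z$ has probability at most $\kappa\eta^2\le1/2$, so $\Var f\ge\frac12\Ex f^2>0$. Given $y$, the set $Z$ has probability at most $\kappa\eta$. So every stump $\chi$ along a coordinate of $y$ satisfies
\[
(\Ex[f\chi])^2\le\Ex f^2\cdot\Ex[\chi^21_Z]\le\kappa\eta\,\Ex f^2\le\tfrac\lam2\Var f .
\]
The same holds along coordinates of $z$. This contradicts SID on the slice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

By Lemma~\ref{lem:meet}, for almost every $u$ the family $\{S:u\in E_S\}$ is closed under intersections. By Lemma~\ref{lem:cover}, it has a member of size at most $k$. So it has a unique minimal member, of size at most $k$. The sets
\[
F_S:=E_S\setminus\bigcup_{S'\subsetneq S}E_{S'},\qquad|S|\le k,
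\]
therefore partition the cube up to null sets, and membership in $F_S$ depends only on $u_S$. Almost everywhere on $E_S$, the function $f^*$ equals its average $f_S(u_S)$ over the other coordinates. This proves \eqref{decomp}.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

By Theorem~\ref{thm:structure} with $\Lambda=1$, $f^*$ lies in the closed span of the orthonormal system $\Psi_k$. Let $\beta_\psi$ be its coefficients. For $\psi\in\Psi_{k,n}$, the variables $y_i\psi(x_i)$ have mean $\beta_\psi$, variance at most $U^2$ and modulus at most $U\sqrt n$. Also $|\Psi_{k,n}|\le(1+2np)^k$. By Bernstein's inequality, with probability at least $1-\delta$ we have $|\wh\beta_\psi-\beta_\psi|\le\zeta$ for all these $\psi$.

On this event, a retained coefficient has $|\beta_\psi|>\zeta$ and a discarded one has $|\beta_\psi|\le3\zeta$. Elements of $\Psi_k\setminus\Psi_{k,n}$ have $|\beta_\psi|\le U/\sqrt n\le\zeta$. Hence
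\begin{equation}\label{thresh}
\|\wtd f-f^*\|_2^2\le9\sum_{\psi\in\Psi_k}\min(\beta_\psi^2,\zeta^2).
\end{equation}

Let $g$ be a tree of depth $d$ with $N$ leaves. By truncation we may assume $|g|\le U$. Let $J=\lceil\log_2n\rceil$, and obtain $g'$ by rounding all thresholds to multiples of $2^{-J}$. The two trees agree outside $N-1$ slabs of width at most $1/n$, so $\|g-g'\|_2^2\le4U^2N/n\le4\zeta^2N$.

Each leaf of $g'$ has at most $d$ endpoints in $(0,1)$. The function $h_I$ is orthogonal to the indicator of an interval unless an endpoint lies in the interior of $I$, and each endpoint lies in the interior of at most $J$ dyadic intervals. So $g'$ has at most $N(1+dJ)^k$ nonzero coefficients in $\Psi_k$. In \eqref{thresh}, bound the corresponding terms by $\zeta^2$ and the others by $\beta_\psi^2$. By Bessel's inequality, the sum is at most
\[
N(1+dJ)^k\zeta^2+\|f^*-g'\|_2^2\le9N(1+dJ)^k\zeta^2+2\|f^*-g\|_2^2 .
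\]
This proves the error bound. Each $x_i$ lies in the support of at most $(1+p(J+1))^k$ elements of $\Psi_{k,n}$. So all nonzero $\wh\beta_\psi$ can be accumulated in time $\wtd O(np^k)$.\qed

\section{Auxiliary results}

\begin{lemma}[Relative deviations of Vapnik and Chervonenkis; {\cite[Theorem 5.1]{bbl}}]\label{lem:vc}
Suppose a class of sets picks out at most $\Pi$ subsets of any $2n$ points. With probability at least $1-\delta$, every set $E$ in the class satisfies
\[
|P(E)-P_n(E)|\le\omega\sqrt{\max\{P(E),P_n(E)\}},\qquad\omega=2\sqrt{\log(8\Pi/\delta)/n}.
\]
In particular, $|\sqrt{P(E)}-\sqrt{P_n(E)}|\le\omega$.
\end{lemma}

\begin{lemma}[Special case of {\cite[Theorem 3.1]{xgt}}]\label{lem:erm}
Suppose $f^*$ is a tree with $N$ leaves, $|f^*|\le M$ and $|\ep_i|\le1$. Consider the least-squares fit among trees with at most $N$ leaves, thresholds at observed values, and values bounded by $M$. With probability at least $1-1/n$, its error is at most a universal constant times $(M+1)^2N\log(np)/n$.
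\end{lemma}

Let $\cM_j$ be the uncentered Hardy--Littlewood maximal operator in coordinate $j$. There is a universal $C_2\ge1$ with $\|\cM_jh\|_2^2\le C_2\|h\|_2^2$ \cite{stein}. The last two lemmas follow from the classical device of iterating one-dimensional operators \cite{jmz}.

\begin{lemma}\label{lem:max}
Let $E\subseteq[0,1]^s$ be measurable and $a>0$. Any finite union of rectangles, in each of which $E$ occupies a fraction at least $a$, has volume at most $C_2^sa^{-2}|E|$.
\end{lemma}

\begin{proof}
On this union $\cM_1\cdots\cM_s1_E\ge a$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $h$ be a bounded Borel function on $[0,1]^p$. For almost every $x$ the following hold, where $A$ ranges over closed rectangles of positive volume containing $x$.

(i) If $h\ge0$ everywhere and $h(x)>0$, then $\inf_A|A|^{-1}\int_Ah>0$.

(ii) For each $j$, $|A|^{-1}\int_A|h(u)-h(x_j,u_{[p]\setminus\{j\}})|\,du\to0$ as $|A_j|\to0$, uniformly in the other sides.
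\end{lemma}

\begin{proof}
(i) Let $m_jh(u)$ be the infimum of the averages of $h$ over segments through $u$ parallel to axis $j$. By Lebesgue's differentiation theorem, for almost every $u$ with $h(u)>0$ there is $\ep>0$ such that segments of length at most $\ep$ have average at least $h(u)/2$. Longer segments then have average at least $\ep h(u)/2$. So $m_jh>0$ almost everywhere on $\{h>0\}$. By iteration the same is true of $m_p\cdots m_1h$, whose value at $x$ is a lower bound for every average in (i).

(ii) Let $D_\ep(u)$ be the supremum of the averages of $|h-h(u)|$ over segments through $u$ parallel to axis $j$ of length at most $\ep$. As $\ep\downarrow0$, it decreases to zero almost everywhere, and hence in $L^2$. If $|A_j|\le\ep$, the average in (ii) is at most $(\prod_{i\ne j}\cM_i)D_\ep(x)$. This bound is monotone in $\ep$ and tends to zero in $L^2$, so it tends to zero almost everywhere.
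\end{proof}

\end{document}
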